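# On the Policy Landscape of the Doubly Regularized Density-Ratio Objective in Tabular and Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Jiang add two quadratic regularizers, with weights $\lambda_w$ and $\lambda_Q$, to the max-max-min objective of off-policy policy gradient, which makes the inner problem well conditioned. We ask what these regularizers do to the outer problem. With an unconstrained value critic, approximating its maximum within a small additive constant is NP-hard, even in tabular MDPs.

Clipping the critic at zero changes the answer. Consider any tabular dataset, or the population objective of any linear MDP with nonsingular feature covariance, with rewards in $[0,1]$ and directly parameterized policies. Every local maximum of the clipped objective is global. If a policy gives probability at least $1/R$ to a greedy action in each state, its optimality gap is at most $1+\frac{R-1}{2}\big(1+\frac1{\lambda_w\lambda_Q}\big)$ times its first-order gap. This constant does not involve the initial distribution, data coverage, horizon or number of states, and it is asymptotically exact as $R\to\infty$.

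## 1 Introduction

Off-policy policy gradient with density-ratio correction trains a policy $\pi$ together with a weight function $w$ and a value critic $Q$. Building on [2, 3], Huang and Jiang [1] study the maximization of $F(\pi):=\max_w\min_Q\mathcal L(\pi,w,Q)$, where

$$
\mathcal L(\pi,w,Q)=(1-\gamma)\mathbb E_{\nu}[Q(s_0,\pi)]+\mathbb E_\mu\big[w(s,a)\big(r+\gamma Q(s',\pi)-Q(s,a)\big)\big]+\frac{\lambda_Q}2\mathbb E_\mu[Q^2]-\frac{\lambda_w}2\mathbb E_\mu[w^2].\tag{1}
$$

Here $\nu$ is the initial distribution and $\mu$ is the data distribution. Their two algorithms reach an $\varepsilon$-stationary point of the expected return $J$, up to bias, with $O(\varepsilon^{-3})$ and $O(\varepsilon^{-4})$ stochastic gradients. In that analysis the regularizers make the inner problem strongly concave-convex, and their effect on the policy is counted as bias.

A stationary point of $J$ can be a poor policy. The usual bound on its suboptimality contains a ratio of state occupancies, which can be exponential in the horizon or infinite [4]. The algorithms, however, climb $F$ rather than $J$. So we ask: *what do the two regularizers do to the landscape in $\pi$?*

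The answer depends on whether $Q$ may be negative. Let $Q_+=\max\{Q,0\}$. Let $\mathcal L^+$ be (1) with $Q(s_0,\pi)$ and $Q(s',\pi)$ replaced by the $\pi$-averages of $Q_+$, and let $F^+(\pi):=\max_w\min_Q\mathcal L^+$. In the tabular case, $F^+$ is just objective (1) with $Q$ restricted to its natural range $[0,\frac1{1-\gamma}]$ (Proposition 2.3). In [1], the parameter sets instead contain the unconstrained saddle point.

**Definition 1.1 (First-order gap).** For a convex policy class $\Pi$, let
$$G(\pi):=\max_{\pi'\in\Pi}\nabla F^+(\pi)^\top(\pi'-\pi),\qquad F^+_*:=\max_{\pi'\in\Pi}F^+(\pi').$$

**Paper Outline.** Section 3 treats the signed critic in tabular MDPs. Either regularizer alone leaves the problem tractable, but the two together make it NP-hard and can create strict local maxima with poor return.

Section 4 treats the clipped critic, in tabular and linear models with a statewise convex policy class. All local maxima are global, and whenever a greedy policy is entrywise at most $R\pi$,

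$$
F^+_*-F^+(\pi)\le\Big[1+\frac{R-1}2\Big(1+\frac1{\lambda_w\lambda_Q}\Big)\Big]G(\pi).\tag{2}
$$

A one-step ratio of action probabilities thus replaces the ratio of occupancies. We show that the coefficient of $R$ is optimal and extend (2) to inexact critics. We then derive guarantees for the return and for gradient ascent.

### 1.1 Related works

Gradient domination for $J$ is due to Agarwal et al. [4] and Bhandari and Russo [5], following Kakade and Langford [6]. Its constant is a distribution mismatch coefficient. Extensions by hidden convexity [7, 8] need a well-conditioned map from policies to occupancies, which again requires states to be visited. A. Huang and Jiang [9] analyze a different, occupancy-based offline policy gradient, with global guarantees that depend on coverage. To our knowledge, (2) is the first gradient domination inequality for a density-ratio objective whose constant is uniform over models and data distributions.

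Particular algorithms avoid the mismatch coefficient through statewise mirror ascent, both online [4] and offline [10, 11]. Those results do not describe stationary points. For $w\ge0$, the change of variables behind the Q-function linear program [12] also turns (1) into a concave program. Our positive results concern the landscape in the policy itself, on which gradient methods run.

Yang et al. [3] classify the evaluation bias when one of the two regularizers is present. Truncating value estimates at zero is familiar from pessimistic value iteration [13]. Corollary 4.4 uses the log-barrier argument of [4]. Theorem 4.5(a) uses the value-interval argument of [14] and the feature coverage measure of [10, 11].

## 2 Preliminary

### 2.1 Markov Decision Process

The state and action spaces $\mathcal S,\mathcal A$ are finite, $\gamma\in(0,1)$, and the mean reward $r$ takes values in $[0,1]$. Rows of the transition matrix $P$ may sum to less than one, with the missing mass meaning termination. We write

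$$(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s'),\qquad(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a),\qquad\langle f,f'\rangle=\mathbb E_\mu[ff'].$$

The norm $\|\cdot\|$ belongs to $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_2$ is Euclidean. As usual, $Q^\pi=r+\gamma P\pi Q^\pi$ and $J(\pi)=\nu^\top\pi Q^\pi$. The discounted state-action occupancy $d^\pi$ is scaled so that $(d^\pi)^\top r=(1-\gamma)J(\pi)$.

### 2.2 Assumptions and Definitions

**Assumption A (Linear Model).** Both critics range over a subspace $\mathcal F\subseteq\mathbb R^{\mathcal S\times\mathcal A}$ that contains $r$ and contains $Pv$ for every $v\in\mathbb R^{\mathcal S}$. There is $\sigma>0$ with $\sigma\|f\|_\infty^2\le\|f\|^2$ on $\mathcal F$.

This covers two settings.

- **Linear case.** The model is a linear MDP, $\mathcal F$ is the span of its features, and the feature covariance under $\mu$ is nonsingular. The data may omit most states.
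- **Tabular case.** The tuple $(P,r,\mu,\nu)$ is arbitrary, and may be the empirical model of any dataset. Set $r$ and the rows of $P$ to zero outside $\operatorname{supp}\mu$, which does not change (1). Let $\mathcal F$ be the functions that vanish there, and let $\sigma$ be the least positive value of $\mu$.

**Assumption B (Policy Class).** $\Pi=\prod_s\Pi_s$, where each $\Pi_s$ is a nonempty compact convex set of action distributions.

An example is $\Pi_\eta=\{\pi:\pi(a|s)\ge\eta\text{ for all }s,a\}$, and $\Pi_0$ is the set of all policies. A policy $\pi^+\in\Pi$ is *greedy for $Q$* if it maximizes $(\pi'Q_+)(s)$ over $\pi'\in\Pi$ at every state $s$.

Unless stated otherwise, $\lambda_w,\lambda_Q>0$. We use the abbreviations

$$\kappa:=\frac{\lambda_Q}{1+\lambda_w\lambda_Q},\qquad\Lambda:=\frac1{\lambda_w\kappa}=1+\frac1{\lambda_w\lambda_Q},\qquad T:=r+\gamma P\pi Q_+.$$

The *inflow* of $w$ is $m_w:=(1-\gamma)\nu+\gamma P^\top(\mu w)\in\mathbb R^{\mathcal S}$. Then

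$$
\mathcal L^+(\pi,w,Q)=m_w^\top\pi Q_++\langle w,r-Q\rangle+\frac{\lambda_Q}2\|Q\|^2-\frac{\lambda_w}2\|w\|^2.\tag{3}
$$

This need not be convex in $Q$ when $m_w$ has negative entries. The inner problem is nevertheless well posed.

**Proposition 2.1.** Under Assumption A, $\mathcal L^+(\pi,\cdot,\cdot)$ has a unique saddle point $(w,Q)\in\mathcal F^2$. It satisfies $\lambda_ww=T-Q$, $m_w\ge0$, and

$$\langle w,f\rangle\ge\kappa\langle T,f\rangle\quad\text{for all }f\in\mathcal F\text{ with }f\ge0.\tag{4}$$

Moreover, $\|w\|\le1/\lambda_w$ and $0\le F^+(\pi)\le1/(2\lambda_w)$.

**Proposition 2.2.** Under Assumption A, $F^+$ is differentiable on $\Pi_0$, with $\nabla F^+(\pi)(s,a)=m_w(s)Q_+(s,a)$ at the saddle point. With $\ell:=1+|\mathcal A|(1+1/\lambda_w)^2/(\lambda_Q\sigma)$,

$$F^+(\pi')\ge F^+(\pi)+\nabla F^+(\pi)^\top(\pi'-\pi)-\tfrac\ell2\|\pi'-\pi\|_2^2.$$

**Proposition 2.3.** In the tabular case, $F^+(\pi)=\max_w\min_{0\le Q\le1/(1-\gamma)}\mathcal L(\pi,w,Q)$. The saddle point satisfies, entrywise,

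$$0\le Q\le Q^\pi,\qquad w\ge\kappa T,\qquad(\mu w)(s,a)\le\pi(a|s)m_w(s)+\lambda_Q(\mu Q)(s,a).\tag{5}$$

The proofs are in Appendix A.

### 2.3 Main goal of the analyses

We want to bound the optimality gap by a first-order quantity. Since an algorithm holds only approximate critics, we allow for their error.

**Definition 2.4 (Actor and Critic Errors).** For $\pi\in\Pi$ and $w,Q\in\mathcal F$, let

$$
\begin{aligned}
\varepsilon_{act}&:=\max_{\pi'\in\Pi}\nabla_\pi\mathcal L^+(\pi,w,Q)^\top(\pi'-\pi),\\
\varepsilon_{crit}&:=\max_{w'\in\mathcal F}\mathcal L^+(\pi,w',Q)-\min_{Q'\in\mathcal F}\mathcal L^+(\pi,w,Q').
\end{aligned}
$$

At the saddle point, $\varepsilon_{act}=G(\pi)$ and $\varepsilon_{crit}=0$. If $\mu$ has full support, the tabular $\mathcal F$ contains every function. The critics may then come from any function approximator, and $\varepsilon_{crit}$ includes its misspecification.

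## 3 Case 1: The Signed Critic

In this section $\mu$ has full support, and the critics in (1) are tabular and unconstrained. First suppose that only one regularizer is present.

- If $\lambda_w=0$, then $F=(1-\gamma)J+\frac{\lambda_Q}2\|Q^\pi\|^2$. A policy that is optimal at all states maximizes it.
- If $\lambda_Q=0$, then $F=(1-\gamma)J-\frac{\lambda_w}2\|d^\pi/\mu\|^2$. This is a concave quadratic function of $d^\pi$ [2].

Both problems can be solved over $\Pi_\eta$ in polynomial time. This fails for their combination unless P = NP.

**Theorem 3.1. [Hardness]** Fix rational $\gamma\in(0,1)$, $\lambda_w,\lambda_Q>0$ and $\eta\in[0,\frac12)$. There is $c>0$, depending only on these numbers, such that approximating $\max_{\Pi_\eta}F$ within additive error $c$ is NP-hard. So is finding a policy within $c$ of this maximum. This holds for two-action tabular MDPs with rewards in $[0,1]$ and $\min\mu=\Omega(1/|\mathcal S|)$.

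Theorem 3.1 concerns the value of the objective. The next example shows that local maxima can also lose return, however small the regularizers are.

**Proposition 3.2.** For each $\gamma$ there are a three-state MDP and a policy $\pi$ with $J(\pi)=\frac12\max J$ that have the following property. For every full-support $\mu$, every $\lambda_Q>0$ and all sufficiently small $\lambda_w>0$, the policy $\pi$ is a strict, non-global local maximum of $F$ on $\Pi_0$.

Both results have the same cause. The $w$-regularizer acts as a reward penalty and can push $Q$ below zero. The $Q$-regularizer turns negative values into negative weights. At a state with negative inflow, the gradient favors the worst action. The proofs are in Appendix B.

## 4 Case 2: The Clipped Critic

### 4.1 Landscape Analysis

**Theorem 4.1. [Gradient Domination]** Under Assumptions A and B, let $\pi\in\Pi$ and $w,Q\in\mathcal F$ with $m_w\ge0$ (for example, $w\ge0$). Suppose $\pi^+\le R\pi$ entrywise for some $\pi^+$ that is greedy for $Q$. Put $K:=1+\frac12(R-1)\Lambda$. Then

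$$\sqrt{F^+_*-F^+(\pi)}\le\sqrt{K\varepsilon_{act}}+R\sqrt{\Lambda\varepsilon_{crit}}.$$

In particular, at the saddle point, $F^+_*-F^+(\pi)\le K\,G(\pi)$.

The proof compares two quadratic quantities. Let $h=\gamma P(\pi^+-\pi)Q_+$ be the increase in the backup under a greedy step. Because of $\lambda_w$, no competitor gains more than $G+\|h\|^2/(2\lambda_w)$, wherever it moves its weight. Because of $\lambda_Q$, inequality (4) weights the data by at least $\kappa T$, whether or not $\pi$ reaches them. This gives $\kappa\|h\|^2\le(R-1)G$. Both bounds use the same norm, so no change of measure is needed.

The next result needs no bound on $R$.

**Theorem 4.2. [Local Maxima]** Under Assumptions A and B, every local maximum of $F^+$ on $\Pi$ is global.

**Theorem 4.3. [Sharpness]** Fix $\gamma,\lambda_w,\lambda_Q$. For each large $R$ there is a tabular instance with three states, two actions and $\Pi=\Pi_0$, and a policy $\pi$ with $\pi^+\le R\pi$ at its saddle point, such that

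$$\frac{F^+_*-F^+(\pi)}{G(\pi)}\ge(1-o(1))\frac{R\Lambda}2\qquad(R\to\infty).$$

The optimal coefficient of $R$ is therefore exactly $\Lambda/2$, and it diverges if either regularizer tends to zero.

With a log barrier, stationarity itself bounds $R$.

**Corollary 4.4.** Under Assumption A, let $\Pi=\Pi_0$, let $\pi_\theta$ be the tabular softmax policy, and for $\tau>0$ let
$$\Psi(\theta)=F^+(\pi_\theta)+\frac\tau{|\mathcal S||\mathcal A|}\sum_{s,a}\log\pi_\theta(a|s).$$
If $\|\nabla\Psi(\theta)\|_\infty\le\tau/(2|\mathcal S||\mathcal A|)$, then $F^+_*-F^+(\pi_\theta)\le(1+|\mathcal A|\Lambda)\tau$.

### 4.2 Quality of the Solutions

Define the coverage of a comparator by $C(\pi'):=\sup_{0\ne f\in\mathcal F}\big((d^{\pi'})^\top f\big)^2/\|f\|^2$. In the linear case this is $\bar\phi^\top\mathbb E_\mu[\phi\phi^\top]^{-1}\bar\phi$, where $\bar\phi$ is the mean feature vector under $d^{\pi'}$.

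**Theorem 4.5. [Return]** Under Assumptions A and B, let $\pi,\pi'\in\Pi$.

(a) We have
$$(1-\gamma)\big(J(\pi')-J(\pi)\big)\le F^+_*-F^+(\pi)+\frac{\lambda_w}2C(\pi')+\frac{\lambda_Q}{2(1-\gamma)^2}.$$

(b) In the tabular case, suppose $d^{\pi'}\le C_\infty\mu$, and $\pi^+\le R\pi$ at the saddle point of $\pi$. Then
$$(1-\gamma)\big(J(\pi')-J(\pi)\big)\le G(\pi)+\sqrt{\frac{C_\infty(R-1)G(\pi)}\kappa}+\lambda_wC_\infty\Big(1+\frac{\lambda_Q}{(1-\gamma)^2}\Big).$$

By (a) and Theorem 4.1, an approximately stationary policy with bounded $R$ competes with every covered comparator, for any initial distribution. In (b), the bias vanishes with $\lambda_w$ even when $\lambda_Q$ stays fixed. For an empirical objective, $J$ is the return in the empirical model.

The proofs for Sections 4.1 and 4.2 are in Appendix C.

### 4.3 Algorithm Analysis

As in the second strategy of [1], we use an oracle for the inner problem.

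**Algorithm 1: Projected gradient ascent with a clipped critic**

1. Choose $\pi_0\in\Pi_\eta$.
2. For $t=0,\dots,N-1$, obtain an estimate $\widehat\nabla_t$ of $\nabla F^+(\pi_t)$, and let $\pi_{t+1}$ be the Euclidean projection of $\pi_t+\widehat\nabla_t/(2\ell)$ onto $\Pi_\eta$.
3. Output $\pi_N$.

**Theorem 4.6.** Under Assumption A, let $\Pi=\Pi_\eta$ with $0<\eta\le1/|\mathcal A|$. Let $\varepsilon\in(0,1]$ and $K_\eta=1+\Lambda/(2\eta)$. Suppose

$$\mathbb E\|\widehat\nabla_t-\nabla F^+(\pi_t)\|_2^2\le\frac{\varepsilon^2}{27K_\eta^2|\mathcal S|},\qquad N\ge\frac{9K_\eta^2\ell|\mathcal S|}\varepsilon\log\Big(1+\frac2{\lambda_w\varepsilon}\Big).$$

Then $\mathbb E[F^+_*-F^+(\pi_N)]\le\varepsilon$. In the tabular case the estimates can be computed with $\tilde O(\varepsilon^{-3})$ stochastic gradients in total, with the other parameters held fixed.

The proof is in Appendix D.

## 5 Conclusion

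The regularizers that condition the inner problem also determine the landscape of the outer one. With a signed critic they make the tabular problem NP-hard. With a clipped critic, under Assumptions A and B, they give gradient domination with a constant that depends only on $\lambda_w\lambda_Q$ and a one-step action ratio.

We have not treated restricted parametric policy classes. Empirical objectives with non-tabular features, which satisfy Assumption A only approximately, also remain open.

## A Useful Lemma and Proofs for Section 2

Write $\mathcal F_+=\{f\in\mathcal F:f\ge0\}$ and $q=1/(1+\lambda_w\lambda_Q)$. Thus $\kappa=\lambda_Qq$ and $1/\kappa=1/\lambda_Q+\lambda_w$. We use two identities:

$$\mathcal L^+(\pi',w',Q)-\mathcal L^+(\pi,w',Q)=m_{w'}^\top(\pi'-\pi)Q_+,\qquad(m_{w'}-m_w)^\top v=\langle w'-w,\gamma Pv\rangle.\tag{6}$$

We also use the scalar formula

$$\min_x\Big\{\frac{(t-x)^2}{2\lambda_w}+\frac{\lambda_Q}2x^2\Big\}=\frac\kappa2t^2,\quad\text{attained at }x=qt.\tag{7}$$

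**Lemma A.1 (Best Responses).** Under Assumption A, fix $\pi$ and $w,Q\in\mathcal F$.

(i) The function $\bar w=(T-Q)/\lambda_w$ lies in $\mathcal F$, and for all $w'\in\mathcal F$,
$$\mathcal L^+(\pi,w',Q)=\mathcal L^+(\pi,\bar w,Q)-\tfrac{\lambda_w}2\|w'-\bar w\|^2.$$

(ii) If $m_w\ge0$, then $\mathcal L^+(\pi,w,\cdot)$ is $\lambda_Q$-strongly convex on $\mathcal F$. Its minimizer $\bar Q$ satisfies $\langle w,f\rangle\ge\lambda_Q\langle\bar Q,f\rangle$ for all $f\in\mathcal F_+$.

*Proof.* For (i), note that $T\in\mathcal F$ and complete the square. For (ii), the first term of (3) is convex and nondecreasing in $Q$. Hence, for $t>0$,
$$0\le\mathcal L^+(\pi,w,\bar Q-tf)-\mathcal L^+(\pi,w,\bar Q)\le t\langle w-\lambda_Q\bar Q,f\rangle+\tfrac{\lambda_Q}2t^2\|f\|^2.$$
Divide by $t$ and let $t\to0$. ∎

**Proof of Proposition 2.1.** Let $\mathcal F_+^*=\{w\in\mathcal F:\langle w,f\rangle\ge0\ \forall f\in\mathcal F_+\}$. Since $P(s|\cdot,\cdot)\in\mathcal F_+$ for each $s$, every $w\in\mathcal F_+^*$ has $m_w\ge0$. On the closed convex set $\mathcal F_+^*\times\mathcal F$, the function $\mathcal L^+$ is therefore continuous, strongly concave in $w$ and strongly convex in $Q$. Such a function has a saddle point $(w,Q)$ [15, Ch. VI, Prop. 2.2].

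We show that the constraint on $w$ is inactive. Put $k=\lambda_ww-T+Q$. Optimality of $w$ over the cone gives $\langle k,w\rangle=0$ and $k\in\mathcal F_+^{**}=\mathcal F_+$. Substituting $Q=T+k-\lambda_ww$ into Lemma A.1(ii) yields
$$\langle w,f\rangle\ge\kappa\langle T+k,f\rangle\qquad(f\in\mathcal F_+).$$
Take $f=k$. As $T,k\ge0$, we get $0\ge\kappa\|k\|^2$, so $k=0$. This proves (4) and $\lambda_ww=T-Q$. By Lemma A.1(i), $(w,Q)$ is a saddle point on all of $\mathcal F^2$.

If $(w',Q')$ is another saddle point, then so are $(w,Q')$ and $(w',Q)$. Lemma A.1 then forces $Q'=Q$ and $w'=w$.

Finally, $\mathcal L^+(\pi,0,Q)\ge0$, so
$$\tfrac{\lambda_w}2\|w\|^2\le\mathcal L^+(\pi,0,Q)+\tfrac{\lambda_w}2\|w\|^2=F^+(\pi)\le\mathcal L^+(\pi,w,0)\le\|w\|-\tfrac{\lambda_w}2\|w\|^2.$$
The remaining bounds follow. ∎

**Proof of Proposition 2.2.** Let $(w,Q)$ be the saddle point at $\pi$, and let $\Delta=(\pi'-\pi)Q_+$. By (6) and Lemma A.1(i),
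$$F^+(\pi')\le\max_{w'}\mathcal L^+(\pi',w',Q)=F^+(\pi)+m_w^\top\Delta+\frac{\|\gamma P\Delta\|^2}{2\lambda_w}.$$
Next, $\sum_sm_w(s)\le1+\|w\|\le1+1/\lambda_w$. By (6) and strong convexity, every $Q'\in\mathcal F$ satisfies
$$\mathcal L^+(\pi',w,Q')\ge F^+(\pi)+m_w^\top\Delta+\tfrac{\lambda_Q}2\|Q'-Q\|^2-\big(1+\tfrac1{\lambda_w}\big)\sqrt{|\mathcal A|/\sigma}\,\|\pi'-\pi\|_2\|Q'-Q\|.$$
Minimizing over $Q'$ gives the stated lower bound. Both remainders are $O(\|\pi'-\pi\|_2^2)$, which identifies the gradient. ∎

**Proof of Proposition 2.3.** Taking $f$ in (4) to be the indicator of a pair in $\operatorname{supp}\mu$ gives $w\ge\kappa T\ge0$. Replacing $Q$ by $Q_+$ therefore does not increase (3), so $Q\ge0$ by uniqueness of the minimizer. Then $Q=T-\lambda_ww\le r+\gamma P\pi Q$, and iterating gives $Q\le Q^\pi$. The last inequality in (5) says that the right derivative of (3) in $Q(s,a)$ is nonnegative.

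For nonnegative critics, $\mathcal L=\mathcal L^+$. Outside $\operatorname{supp}\mu$, the values of $w$ are irrelevant, and raising $Q$ cannot decrease $\mathcal L(\pi,w,\cdot)$ because $m_w\ge0$. Hence $(w,Q)$ is also a saddle point of the box-constrained problem. ∎

## B Proofs for Section 3

**Proof of Theorem 3.1.** By [16], there is $\varepsilon_0>0$ such that it is NP-hard to estimate, within $\varepsilon_0$, the largest fraction $\mathrm{MC}$ of edges in a cut of a loopless multigraph. Take such a graph, with edge set $E$ and no isolated vertices.

*Construction.* Choose a rational $b\in(0,\frac12]$ so small that
$$p:=\frac b{4\gamma(1-\gamma)}\Big(\frac{(1-\gamma)^2}{\lambda_w}+\lambda_Q\Big)\le1.$$
The rational constant $\delta\in(0,\frac1{12}]$ is chosen below. For now, only the vertex states $x_i$ have two actions.

| State or pair | Reward | Next state | Mass under $\mu$ |
|---|---|---|---|
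| $o$ | $0$ | $o$ | $1/4$ |
| $\bot$ | $0$ | $\bot$ | $1/2-3\delta$ |
| $(x_i,+)$ | $2b$ | $o$ | $\deg(i)/(16\lvert E\rvert)$ |
| $(x_i,-)$ | $0$ | $o$ | $\deg(i)/(16\lvert E\rvert)$ |
| $y_e$, for $e\in E$ | $b$ | $o$ | $\delta/\lvert E\rvert$ |
| $u_{e,i}$, for $i\in e$ | $0$ | $x_i$ or $y_e$, equally likely | $\delta/\lvert E\rvert$ |

Set $\nu(o)=p$ and $\nu(\bot)=1-p$. Exchanging max and min in (1) gives
$$F(\pi)=\min_Q\Big\{(1-\gamma)\nu^\top\pi Q+\frac1{2\lambda_w}\|r+\gamma P\pi Q-Q\|^2+\frac{\lambda_Q}2\|Q\|^2\Big\}.$$

*Vertex terms.* Let $\Phi_0$ collect the terms of $o$, $\bot$ and the $x_i$. It does not depend on $\pi$, and it is $\lambda_Q$-strongly convex in these coordinates. Its minimizer $\bar Q$ has
$$\bar Q(o)=-b/\gamma,\qquad\bar Q(x_i,\pm)=\pm qb.$$
Indeed, the backups at $(x_i,\pm)$ are then $\pm b$, so (7) gives optimality in those coordinates. Their contributions to the derivative in $Q(o)$ cancel in pairs, and the rest of that derivative vanishes by the choice of $p$.

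*Edge terms.* Write $V_i=(\pi Q)(x_i)$. For an edge $e=\{i,j\}$, minimize over $Q(u_{e,i})$ and $Q(u_{e,j})$ using (7), and then over $Y=Q(y_e)$. The edge contributes $\delta/|E|$ times
$$\psi(V_i,V_j,Q(o))=\min_Y\Big\{a(V_i+Y)^2+a(V_j+Y)^2+\frac{(b+\gamma Q(o)-Y)^2}{2\lambda_w}+\frac{\lambda_Q}2Y^2\Big\},$$
where $a=\kappa\gamma^2/8$. This is a convex quadratic that does not depend on the graph or on $\delta$. With $a'=\frac12(1/\lambda_w+\lambda_Q)$,
$$\psi(V_i,V_j,-b/\gamma)=a(V_i^2+V_j^2)-\frac{a^2}{2a+a'}(V_i+V_j)^2.$$

Let $H(\pi)$ be the average of $\psi$ over the edges at $Q=\bar Q$. As $\pi$ ranges over $\Pi_\eta$, the values $(\pi\bar Q)(x_i)$ range independently over $[-v,v]$, where $v=qb(1-2\eta)>0$. By convexity, $H$ is maximized at a corner of this box. Therefore
$$\max_{\Pi_\eta}H=2av^2-c_1+c_1\mathrm{MC},\qquad c_1:=\frac{4a^2v^2}{2a+a'}>0.$$

*Perturbation.* Let $B$ bound the absolute partial derivatives of $\psi$ on $[-qb,qb]^2\times\{-b/\gamma\}$. By convexity, the edge average of $\psi$ at any $Q$ is at least
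$$H(\pi)-B\Big(|Q(o)-\bar Q(o)|+\sum_{i,\pm}\frac{\deg i}{|E|}\,|Q(x_i,\pm)-\bar Q(x_i,\pm)|\Big)\ge H(\pi)-16B\|Q-\bar Q\|.$$
Here the norm is taken over the coordinates of $\Phi_0$. Since $\Phi_0(Q)\ge\Phi_0(\bar Q)+\frac{\lambda_Q}2\|Q-\bar Q\|^2$, every $\pi$ satisfies
$$-\frac{128B^2\delta^2}{\lambda_Q}\le F(\pi)-\Phi_0(\bar Q)-\delta H(\pi)\le0.$$
Choose $\delta$ with $128B^2\delta/\lambda_Q\le c_1\varepsilon_0/2$, and set $c=\delta c_1\varepsilon_0/2$. An estimate of $\max F$ within $c$ then determines $\mathrm{MC}$ within $\varepsilon_0$. A $c$-optimal policy provides such an estimate, because $F(\pi)$ is computed by solving a linear system.

*Two actions everywhere.* Split the action at each one-action state into two identical copies with half the mass each. Restricting $Q$ to agree on the copies shows that the new objective is at most the old one. If $\pi$ is uniform on the copies, the unique minimizer is symmetric, so the two objectives agree. The maximum is thus unchanged. All masses are $\Omega(1/|E|)$, and $|\mathcal S|=\Theta(|E|)$. ∎

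**Proof of Proposition 3.2.** The process starts at $s$. Action *safe* pays $\gamma/2$ and leads to $o$, while *risky* pays $0$ and leads to $x$. At $x$, action *good* pays $1$, action *bad* pays $0$, and both lead to $o$. The state $o$ is absorbing, with one action and reward $0$. The policy $\pi=(\textit{safe},\textit{bad})$ has return $\gamma/2$, and the optimal return is $\gamma$.

The saddle equations of (1) are linear:
$$(I-\gamma P\pi)Q=r-\lambda_ww,\qquad(\mu w)(z,a)=\pi(a|z)m_w(z)+\lambda_Q(\mu Q)(z,a)\quad\text{for all }(z,a).$$
At $\lambda_w=0$ the system is block triangular and nonsingular. Its solution is $Q^\pi$ together with some $w_0\ge d^\pi/\mu$. So $(w,Q)\to(w_0,Q^\pi)$ as $\lambda_w\to0$. Since $w_0\ge0$ and $w_0(o)>0$, for small $\lambda_w>0$ we have
$$Q(s,\textit{risky})=-\lambda_w\Big[w(s,\textit{risky})+\gamma w(x,\textit{bad})+\frac{\gamma^2}{1-\gamma}w(o)\Big]<0.$$
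As $\pi(\textit{risky}|s)=0$, it follows that $m_w(x)=\gamma\lambda_Q(\mu Q)(s,\textit{risky})<0$.

The function $F$ is smooth. By the envelope theorem, its derivatives toward *risky* and toward *good* are
$$(1-\gamma)\big[Q(s,\textit{risky})-Q(s,\textit{safe})\big]\quad\text{and}\quad m_w(x)\big[Q(x,\textit{good})-Q(x,\textit{bad})\big].$$
The brackets tend to $-\gamma/2$ and $1$, so both derivatives are negative. The corner $\pi$ is therefore a strict local maximum. It is not global for small $\lambda_w$, because $F$ converges to $(1-\gamma)J+\frac{\lambda_Q}2\|Q^\pi\|^2$, which is strictly larger at $(\textit{risky},\textit{good})$. ∎

## C Proofs for Sections 4.1 and 4.2

**Proof of Theorem 4.1.** Put $g=(\pi^+-\pi)Q_+\ge0$ and $h=\gamma Pg\in\mathcal F_+$. Since $m_w\ge0$,

$$\varepsilon_{act}=m_w^\top g=(1-\gamma)\nu^\top g+\langle w,h\rangle\ge\langle w,h\rangle.\tag{8}$$

Let $\bar w,\bar Q$ be the best responses of Lemma A.1. That lemma and the bound $\mathcal L^+(\pi,w,\bar Q)\le F^+(\pi)$ give

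$$\tfrac{\lambda_w}2\|\bar w-w\|^2+\tfrac{\lambda_Q}2\|\bar Q-Q\|^2\le\varepsilon_{crit},\qquad\mathcal L^+(\pi,\bar w,Q)\le F^+(\pi)+\varepsilon_{crit}.\tag{9}$$

*Step 1: bound the optimality gap by $\|h\|$.* Let $\pi'\in\Pi$ have saddle point $(w',Q')$. Then $m_{w'}\ge0$ by Proposition 2.1, and $(\pi'-\pi)Q_+\le g$. By (6) and Lemma A.1(i),

$$
\begin{aligned}
F^+(\pi')&\le\mathcal L^+(\pi',w',Q)\le\mathcal L^+(\pi,w',Q)+m_{w'}^\top g\\
&=\mathcal L^+(\pi,\bar w,Q)-\tfrac{\lambda_w}2\|w'-\bar w\|^2+\varepsilon_{act}+\langle w'-\bar w,h\rangle+\langle\bar w-w,h\rangle.
\end{aligned}
$$

The two terms containing $w'$ sum to at most $\|h\|^2/(2\lambda_w)$. By (9), the last term is at most $\sqrt{2\varepsilon_{crit}/\lambda_w}\,\|h\|$. Hence

$$F^+_*-F^+(\pi)\le\varepsilon_{act}+\Big(\sqrt{\varepsilon_{crit}}+\frac{\|h\|}{\sqrt{2\lambda_w}}\Big)^2.\tag{10}$$

This step did not use $R$.

*Step 2: bound $\|h\|$ by the errors.* Lemma A.1(ii) with $f=h$, together with $T=Q+\lambda_w\bar w$, gives
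$$\frac{\langle w,h\rangle}\kappa=\Big(\frac1{\lambda_Q}+\lambda_w\Big)\langle w,h\rangle\ge\langle\bar Q+\lambda_ww,h\rangle=\langle T,h\rangle+\big\langle\bar Q-Q+\lambda_w(w-\bar w),h\big\rangle.$$
By (9) and Cauchy–Schwarz, $\|\bar Q-Q\|+\lambda_w\|w-\bar w\|\le\sqrt{2\varepsilon_{crit}/\kappa}$.

From $\pi^+\le R\pi$ we get $g\le(R-1)\pi Q_+$. As $r\ge0$, this gives $0\le h\le(R-1)T$. Combining these facts with (8),
$$\|h\|^2\le(R-1)\langle T,h\rangle\le\frac{(R-1)\varepsilon_{act}}\kappa+(R-1)\sqrt{\frac{2\varepsilon_{crit}}\kappa}\,\|h\|.$$
For $A,B\ge0$, the inequality $x^2\le A+Bx$ implies $x\le\sqrt A+B$. Therefore

$$\|h\|\le\sqrt{(R-1)\varepsilon_{act}/\kappa}+(R-1)\sqrt{2\varepsilon_{crit}/\kappa}.\tag{11}$$

*Step 3: combine.* Insert (11) into (10) and use $\Lambda=1/(\lambda_w\kappa)\ge1$:
$$F^+_*-F^+(\pi)\le\varepsilon_{act}+\Big(\sqrt{(K-1)\varepsilon_{act}}+R\sqrt{\Lambda\varepsilon_{crit}}\Big)^2\le\Big(\sqrt{K\varepsilon_{act}}+R\sqrt{\Lambda\varepsilon_{crit}}\Big)^2.\qquad∎$$

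**Proof of Theorem 4.2.** Let $\pi$ be a local maximum with saddle point $(w,Q)$, and define $g,h$ as above. Then $G(\pi)=m_w^\top g=0$, so $m_w(s)g(s)=0$ at every state.

Choose the greedy policy $\pi^+$ to agree with $\pi$ wherever $g(s)=0$, and let $\pi_t=\pi+t(\pi^+-\pi)$. This policy differs from $\pi$ only at states with $m_w(s)=0$. Hence $\mathcal L^+(\pi_t,w,\cdot)=\mathcal L^+(\pi,w,\cdot)$. If $(w_t,Q_t)$ is the saddle point of $\pi_t$, Lemma A.1 gives
$$F^+(\pi)+\tfrac{\lambda_Q}2\|Q_t-Q\|^2\le\mathcal L^+(\pi,w,Q_t)=\mathcal L^+(\pi_t,w,Q_t)=F^+(\pi_t)-\tfrac{\lambda_w}2\|w-w_t\|^2.$$
For small $t>0$ we have $F^+(\pi_t)\le F^+(\pi)$, so $(w_t,Q_t)=(w,Q)$. Subtracting the equations $\lambda_ww=T-Q$ for $\pi_t$ and $\pi$ gives $th=0$. Now (10) gives $F^+_*\le F^+(\pi)$. ∎

**Proof of Theorem 4.3.** Put $\eta=1/R$ and $\delta=\sqrt\eta$. The states are $1,2,3$, and the process starts at $1$. Action *go* moves from $1$ to $2$ and from $2$ to $3$ with reward $0$. At state $3$ it pays $1$ and terminates. Action *stop* terminates with reward $0$.

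The data contain only *go*, with masses $\mu_2=\delta$ and $\mu_1=\mu_3=(1-\delta)/2$. Let $\pi$ play *go* with probability $\eta$ everywhere. The policy $\pi^+$ that always plays *go* is greedy, and $\pi^+\le R\pi$. Subscripts below refer to states or to their *go* pairs.

*Upper bound on $G(\pi)$.* By (5), $Q=T-\lambda_ww\le qT$. So $Q_3\le q$, $Q_2\le\gamma q^2\eta$, and $T_1=O(\eta^2)$. It follows that $Q_1$, $w_1$ and the inflow $m_2$ are $O(\eta^2)$. By (5) again,
$$m_3=\gamma\delta w_2\le\gamma(\eta m_2+\lambda_Q\delta Q_2)\le\lambda_Q\gamma^2q^2\delta\eta+O(\eta^3).$$
Hence $G(\pi)\le\sum_im_iQ_i\le\kappa\gamma^2q^2\delta\eta+O(\eta^2)$.

*Upper bound on $F^+(\pi)$.* Use the critic $(0,0,q)$ and maximize over $w$. By (7), $F^+(\pi)\le\mu_3\kappa/2+O(\eta^2)$.

*Lower bound on $F^+(\pi^+)$.* Use the weights
$$w'_3=\kappa,\qquad w'_2=\gamma q/\lambda_w,\qquad w'_1=\delta w'_2/(\gamma\mu_1).$$
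For small $\delta$, their inflow $m'$ satisfies $m'_i\ge\mu_iw'_i\ge0$ for $i=1,2$. So the terms of (3) involving $Q_1$ and $Q_2$ are nonnegative. Since $m'_3=\gamma^2q\delta/\lambda_w$, the terms involving $Q_3$ are at least
$$-\frac{(\mu_3\kappa-m_3')^2}{2\lambda_Q\mu_3}=-\frac{\mu_3\kappa^2}{2\lambda_Q}+\frac{\gamma^2q^2\delta}{\lambda_w}-O(\delta^2).$$
The remaining terms equal $\mu_3\kappa-\frac{\lambda_w}2\mu_3\kappa^2-\frac{\gamma^2q^2\delta}{2\lambda_w}-O(\delta^2)$. Adding them,
$$F^+(\pi^+)\ge\frac{\mu_3\kappa}2+\frac{\gamma^2q^2\delta}{2\lambda_w}-O(\eta).$$

The optimality gap is thus at least $(1-o(1))\gamma^2q^2\delta/(2\lambda_w)$. In particular $G(\pi)>0$, by Theorem 4.1. The ratio is at least $(1-o(1))/(2\lambda_w\kappa\eta)=(1-o(1))R\Lambda/2$. ∎

**Proof of Corollary 4.4.** Let $(w,Q)$ be the saddle point of $\pi=\pi_\theta$, and let $a$ maximize $Q_+(s,\cdot)$. Then
$$\frac{\partial\Psi}{\partial\theta_{s,a}}=m_w(s)\pi(a|s)g(s)+\frac\tau{|\mathcal S|}\Big(\frac1{|\mathcal A|}-\pi(a|s)\Big).$$
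The hypothesis gives
$$0\le m_w(s)\pi(a|s)g(s)\le\frac\tau{|\mathcal S|}\Big(\pi(a|s)-\frac1{2|\mathcal A|}\Big).$$
So $\pi(a|s)\ge1/(2|\mathcal A|)$ and $m_w(s)g(s)\le\tau/|\mathcal S|$. Apply Theorem 4.1 with $R=2|\mathcal A|$ and $G(\pi)\le\tau$. ∎

**Proof of Theorem 4.5.** Let $\omega\in\mathcal F$ satisfy $\langle\omega,f\rangle=(d^{\pi'})^\top f$ for all $f\in\mathcal F$. Then $\|\omega\|^2=C(\pi')$. By the Bellman flow equation, $m_\omega$ is the state marginal of $d^{\pi'}$.

(a) By (3), every $Q\in\mathcal F$ satisfies
$$\mathcal L^+(\pi',\omega,Q)\ge(d^{\pi'})^\top(Q_++r-Q)-\tfrac{\lambda_w}2C(\pi')\ge(1-\gamma)J(\pi')-\tfrac{\lambda_w}2C(\pi').$$
So $F^+_*$ is at least the right side. Also $Q^\pi\in\mathcal F_+$, and therefore
$$F^+(\pi)\le\max_w\mathcal L^+(\pi,w,Q^\pi)=(1-\gamma)J(\pi)+\tfrac{\lambda_Q}2\|Q^\pi\|^2.$$
Subtract, and use $Q^\pi\le1/(1-\gamma)$.

(b) Let $(w,Q)$ be the saddle point of $\pi$, so $w,Q\ge0$. The flow equation and $\pi'Q\le\pi Q+g$ give
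$$
\begin{aligned}
(1-\gamma)J(\pi')&=(1-\gamma)\nu^\top\pi'Q+\langle\omega,r+\gamma P\pi'Q-Q\rangle\\
&\le(1-\gamma)\nu^\top\pi Q+(1-\gamma)\nu^\top g+\langle\omega,h\rangle+\lambda_w\langle\omega,w\rangle.
\end{aligned}
$$
The first term is at most $(1-\gamma)J(\pi)$ by (5). The second is at most $G(\pi)$ by (8). The third is at most $\sqrt{C_\infty(R-1)G(\pi)/\kappa}$ by (11) and $\|\omega\|^2\le C_\infty$. The fourth is at most $\lambda_wC_\infty\mathbb E_\mu[w]$. Summing the last inequality of (5) gives
$$\mathbb E_\mu[w]\le1-\gamma+\gamma\mathbb E_\mu[w]+\frac{\lambda_Q}{1-\gamma},$$
so $\mathbb E_\mu[w]\le1+\lambda_Q/(1-\gamma)^2$. ∎

## D Details for Algorithm 1

**Proof of Theorem 4.6.** Write $\xi=\widehat\nabla_t-\nabla F^+(\pi_t)$. The step $d=\pi_{t+1}-\pi_t$ maximizes $\widehat\nabla_t^\top d-\ell\|d\|_2^2$ among feasible steps. Compare it with $d'=u(\pi_t^+-\pi_t)$, where $\pi_t^+$ is greedy at the saddle point and $u=\varepsilon/(9K_\eta\ell|\mathcal S|)\le1$. Note that $\|d'\|_2^2\le2|\mathcal S|u^2$. Proposition 2.2 and two applications of Young's inequality give

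$$
\begin{aligned}
F^+(\pi_{t+1})-F^+(\pi_t)&\ge\widehat\nabla_t^\top d-\ell\|d\|_2^2-\frac{\|\xi\|_2^2}{2\ell}\\
&\ge\widehat\nabla_t^\top d'-\ell\|d'\|_2^2-\frac{\|\xi\|_2^2}{2\ell}\\
&\ge uG(\pi_t)-3\ell|\mathcal S|u^2-\frac{\|\xi\|_2^2}\ell.
\end{aligned}
$$

Let $e_t=\mathbb E[F^+_*-F^+(\pi_t)]$. Theorem 4.1 applies with $R=1/\eta$. With our choices of $u$ and the oracle accuracy,
$$e_{t+1}\le\Big(1-\frac u{K_\eta}\Big)e_t+\frac u{K_\eta}\cdot\frac{2\varepsilon}3.$$
Since $e_0\le1/(2\lambda_w)$, we obtain $e_N\le e^{-uN/K_\eta}/(2\lambda_w)+2\varepsilon/3\le\varepsilon$.

*A tabular oracle.* By Propositions 2.1 and 2.3, the saddle point $z^*=(w,Q)$ is also the saddle point of $\mathcal L$ on the box
$$\Big\{(w,Q)\in\mathcal F^2:\ 0\le w\le\tfrac1{\lambda_w(1-\gamma)},\ \ 0\le Q\le\tfrac1{1-\gamma}\Big\}.$$
The field $(-\nabla_w\mathcal L,\nabla_Q\mathcal L)$ is strongly monotone there, with modulus $c_0=\sigma\min\{\lambda_w,\lambda_Q\}$. One sampled initial state and one sampled transition give an unbiased estimate of it, with norm at most a constant $B_0$. Projected stochastic descent-ascent with steps $1/(c_0n)$ therefore satisfies
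$$\mathbb E\|z_{n+1}-z^*\|_2^2\le\Big(1-\frac2n\Big)\mathbb E\|z_n-z^*\|_2^2+\frac{B_0^2}{c_0^2n^2}.$$
By induction, $\mathbb E\|z_n-z^*\|_2^2=O(1/n)$.

Now average $n$ fresh single-sample estimates of $\nabla_\pi\mathcal L(\pi,z_n)$. These estimates are bounded, and $\nabla_\pi\mathcal L$ is Lipschitz on the box. The average thus estimates $\nabla F^+(\pi)$ with mean squared error $O(1/n)$, uniformly in $\pi$. Taking $n=O(\varepsilon^{-2})$ in each of the $\tilde O(\varepsilon^{-1})$ iterations gives $\tilde O(\varepsilon^{-3})$ stochastic gradients. ∎
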